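# Gaps between elemental fits in regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elemental fit passes through $p$ of the $n$ cases in a regression. Let $\rho_n$ be the largest distance from a point of the unit ball about $\beta$ to the nearest elemental fit. Assume that the errors are iid with a positive, uniformly continuous density and that $p=o(n)$. For standard normal predictors, $\rho_n$ has exact order
$$\frac pn\;\frac{\log(n/p)}{\sqrt{\min\{p,\log\log(n/p)\}}},$$
and the sharp constant is found. The constant is also found for fixed $p$ under moment and small ball conditions. The order is the same for iid sub-Gaussian predictor entries with a bounded density. In these models, every estimator with error $O_P(\sqrt{p/n})$ is within $o_P(\sqrt{p/n})$ of an elemental fit.

**KEY WORDS:** Covering Radius; High Dimensions; Hyperplane Arrangement; Projection Pursuit; Robust Regression.

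## 1 Introduction

In the linear model
$$Y=X\beta+e,\tag{1}$$
the matrix $X$ is $n\times p$, and case $i$ is the pair $(x_i,y_i)$. A set $J$ of $p$ cases is *elemental*, and its fit is $b_J=X_J^{-1}Y_J$. Each case defines a hyperplane $\{b:x_i^Tb=y_i\}$ in the coefficient space, and the elemental fits are the vertices of this arrangement of hyperplanes.

Many robust regression algorithms search only among elemental fits (Rousseeuw 1984; Hawkins and Olive 2002). For fixed $p$, Olive and Hawkins (2007, Theorems 1 and 5) showed that some elemental fit is within $O_P(n^{-1})$ of $\beta$, and that the same is true of any other fixed vector. This suggests that little is lost by the restriction. An estimator is not a fixed vector, however. It depends on the cases that produce the fits, and it may fall in a gap between them. How large can such a gap be, and what happens when $p$ grows?

Write $B(c,r)$ for the closed Euclidean ball with center $c$ and radius $r$. The *covering radius* of the elemental fits on $B(\beta,R_n)$ is
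$$\rho_n=\max_{c\in B(\beta,R_n)}\ \min_J\|b_J-c\|.\tag{2}$$
This is the largest error that can result from replacing a vector in that ball by the nearest elemental fit.

For fixed $p$ and $R_n=1$, a sample of $n^p$ independent uniform points would have covering radius of order $(\log n)^{1/p}/n$ (Janson 1987). The elemental fits are strongly dependent, and their covering radius turns out to have order $(\log n)/n$.

The closest earlier results concern the cells of a random arrangement. In fixed dimension, Chenavier and Hemsley (2016) and Otto (2021) gave limit laws for the largest inradius in an isotropic Poisson arrangement. Baccelli and O'Reilly (2018) studied the cell containing a fixed point in high dimensions. Bilyk and Lacey (2015, Theorem 1.5), improving on Plan and Vershynin (2011), showed that $n$ random great spheres cut the $p$-dimensional sphere into cells of diameter $O_P((p/n)\log(n/p))$. Since each cell has a vertex, this also bounds the covering radius of the vertices. We show that the resulting bound is not sharp when $p\to\infty$. Two other fixed dimensional results are related: Baci, Bonnet and Thäle (2020) found a scaling limit for the vertices formed by hyperplanes that meet a small ball, and the preprint *Planks through points* (2026) found the covering radius of the flats spanned by random points.

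Section 2 finds $\rho_n$ up to a factor $1+o_P(1)$ for normal predictors with $p=o(n)$, and for general predictors with fixed $p$ under the conditions stated there. For $R_n=1$ the answer changes form when $p$ is of order $\log\log n$. The result is then applied to estimators and to the directions used in projection pursuit.

## 2 The size of the gaps

The dimension $p$ may depend on $n$. Throughout, the radii $R_n$ are bounded and
$$L=\log(nR_n/p)\to\infty,$$
so $p=o(n)$. The vectors $x_i$ are iid copies of $x$. We use (A1) together with one of (A2), (A3) and (A4).

(A1) The errors are iid and independent of the $x_i$. Their density $f$ does not depend on $n$, and is positive and uniformly continuous on the real line.

(A2) The dimension $p$ and the law of $x$ are fixed, and $E\|x\|^2<\infty$. There are $C,\alpha>0$ such that $P(|x^Tu|\le s)\le Cs^\alpha$ for all unit vectors $u$ and all $s>0$.

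(A3) $p\to\infty$, and $x=z$ or $x=(1,z^T)^T$, where the entries of $z$ are iid $N(0,1)$.

(A4) As in (A3), except that the entries of $z$ are iid from a fixed law with mean 0, variance 1, a bounded density, and $Ee^{sz_1}\le e^{Cs^2}$ for all $s$.

Condition (A2) holds if the nonconstant predictors have a bounded joint density and finite second moments. Condition (A3) is a special case of (A4). By affine equivariance it also covers correlated normal predictors, with distance measured in the norm $\{E(x^Tb)^2\}^{1/2}$.

Define
$$g(c)=E\big[\|x\|\,f(x^T(c-\beta))\big],\qquad g_n=\min_{c\in B(\beta,R_n)}g(c),$$
$$a=\sqrt{1-L^{-2/p}},\qquad r_n=\frac{pL}{2na\,g_n}.\tag{3}$$

**Theorem 1.** *Assume (A1). If (A2) or (A3) holds, then $\rho_n/r_n\to1$ in probability. If (A4) holds, then $P(C_1\le\rho_n/r_n\le C_2)\to1$ for some constants $0<C_1<C_2$. In each case*
$$r_n\asymp\frac{pL}{n\sqrt{\min(p,\log L)}},$$
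*and $g_n\sim f(0)E\|x\|$ if $R_n\to0$.*

For example, let $R_n\to0$. Under (A2), and under (A3) with $p=o(\log L)$,
$$\rho_n=(1+o_P(1))\,\frac{pL}{2nf(0)E\|x\|}.$$
Under (A3) with $p/\log L\to\infty$,
$$\rho_n=(1+o_P(1))\,\frac{pL}{2nf(0)\sqrt{2\log L}}.$$

An informal argument explains the factor $a$. A hyperplane at distance $ar$ from $c$ cuts off roughly the fraction $(1-a^2)^{p/2}=1/L$ of $B(c,r)$. Hyperplanes that are farther out cut off too little to produce a vertex in the ball, so only the inner ball $B(c,ar)$ has to be cleared. This has probability about $\exp(-2nar\,g(c))$, and there are about $e^{pL}$ possible centers. Balancing the two gives (3).

For the proof, take $\beta=0$. Inequalities are asserted for large $n$. The letter $C$ denotes a constant that may change but does not depend on $n$, and $E[U;A]$ means $E[U1_A]$. Put $m=E\|x\|$ and $\kappa=am$, and let $\omega$ be the modulus of continuity of $f$. Both $f$ and $\omega$ are bounded.

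Under each design assumption,
$$m\asymp\sqrt p,\qquad E\|x\|^2\le Cm^2,\qquad \sup_{\|u\|=1}E(x^Tu)^2\le C.\tag{4}$$
By Chebyshev and Cauchy–Schwarz, $E[\|x\|;|x^Tc|>C]\le m/2$ for $c\in B(0,R_n)$ and a large $C$. Since $f$ is positive and continuous, $g(c)\asymp m$ on this ball. Also
$$|g(c)-g(c')|\le Cm\{E\,\omega(|x^T(c-c')|)^2\}^{1/2},$$
which is $o(m)$ uniformly when $\|c-c'\|=o(1)$. Since $1-e^{-s}\asymp\min(1,s)$,
$$\kappa\asymp\sqrt{\min(p,\log L)},\qquad r_n\kappa\asymp \frac{pL}{n}=R_nLe^{-L},\qquad \log(R_n/r_n)=L+O(\log L).\tag{5}$$
These remarks prove the last sentence of Theorem 1. They also give $pL/n\to0$ and $r_n\log L\to0$.

Under (A4), let $d$ be the dimension of $z$, and let $u_*$ be the part of a vector $u$ that multiplies $z$. The moment generating function bound gives
$$P(|z^Tu_*|\ge s)\le2\exp\{-s^2/(C\|u_*\|^2)\}.\tag{6}$$
Rudelson and Vershynin (2015, Theorem 1.2) proved that if independent variables $Z_i$ have densities at most $B$ and $\sum u_i^2=1$, then $\sum u_iZ_i$ has density at most $\sqrt2B$. Hence $z^Tu_*$ has density at most $C/\|u_*\|$.

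Suppose that this density bound holds conditionally on an event $A$, for every $u_*\ne0$. Then for unit $u$ and $0<s\le1/4$,
$$P(A,\ |x^Tu|\le s)\le C\sqrt s\,P(A)+2e^{-1/(Cs)}.\tag{7}$$
The first term covers the case $\|u_*\|\ge\sqrt s$. Otherwise the intercept entry of $u$ has absolute value at least $\sqrt3/2$, so $|x^Tu|\le s$ forces $|z^Tu_*|\ge1/2$, and (6) applies. Taking $A$ to be the whole space shows that the small ball inequality in (A2) also holds under (A4), uniformly in $n$. In particular, any $p$ of the $x_i$ are linearly independent almost surely.

The upper bound rests on the fact that many hyperplanes passing near one point are very likely to have a vertex near that point. The union bound below is of the type used for sample compression (Floyd and Warmuth 1995).

**Lemma 2.** *Let $0<\epsilon<1$ and $\eta,\theta>0$. Consider $N$ iid cases such that, almost surely, $|y_i-x_i^Tb_0|\le\eta$ and any $p$ of the $x_i$ are linearly independent. Assume that $P(|x_i^Tu|\le\theta)\le(\epsilon/4)^4$ for all unit $u$. Then the probability that $B(b_0,4\eta/\theta)$ contains no elemental fit from these cases is at most $\epsilon^{N-4p}$.*

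**Proof.** We may assume $N>4p$. Some elemental fit $b_J$ minimizes the sum of absolute residuals of the $N$ cases. By the triangle inequality,
$$\sum_i|x_i^T(b_J-b_0)|\le2N\eta.$$
Suppose that $\|b_J-b_0\|>4\eta/\theta$, and let $u_J=(b_J-b_0)/\|b_J-b_0\|$. Then $\sum_i|x_i^Tu_J|<N\theta/2$. Thus at least $N/2-p\ge N/4$ cases outside $J$ satisfy $|x_i^Tu_J|\le\theta$.

For a fixed $J$, the vector $u_J$ is independent of the cases outside $J$. There are at most $2^N$ choices for $J$ and at most $2^N$ choices for the set of other cases. The probability is therefore at most $4^N(\epsilon/4)^N=\epsilon^N$. QED

Next we sort the cases according to $o(L)$ directions. A case should be well aligned with its direction, but its predictor should remain spread out after the direction is known.

**Lemma 3.** *Assume (A2) or (A4). There are constants $\lambda,\gamma>0$, unit vectors $v_1,\dots,v_M$ with $M\le L^{1-3\gamma}$, and a random label $\ell\in\{0,1,\dots,M\}$, defined jointly with $x$, such that*

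(i) *$\lambda a\|x\|\le|x^Tv_\ell|\le\log L$ whenever $\ell\ge1$;*

(ii) *$P(\ell=0)\to0$;*

(iii) *$\sum_{j=1}^M\sup_{\|u\|=1}P(\ell=j,\ |x^Tu|\le L^{-\gamma})=o(1/\log L)$.*

*Under (A2) or (A3), $\lambda$ can be any number in $(0,1)$.*

**Proof.** It suffices to find a label $\ell_0\in\{1,\dots,M\}$ that satisfies (iii) and $P(|x^Tv_{\ell_0}|\ge\lambda a\|x\|)\to1$. Then set $\ell=\ell_0$ when the inequalities in (i) hold for $\ell_0$, and set $\ell=0$ otherwise. Property (ii) follows because $P(\max_j|x^Tv_j|>\log L)\to0$. This is clear under (A2), and follows from (6) and $M\le L$ under (A4).

Under (A2), take a fixed finite set of unit vectors with $\max_j|u^Tv_j|\ge\lambda$ for all unit $u$. Let $\ell_0$ maximize $|x^Tv_j|$, and let $\gamma=1/6$. The sum in (iii) is at most $CML^{-\alpha\gamma}$.

In the other two cases the $v_j$ have no intercept component. By (7), property (iii) holds once $z^Tu_*$ has density at most $C/\|u_*\|$ conditionally on each value of $\ell_0$.

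Under (A4), let $d_0=\min(d,\lfloor\frac12\log_2L\rfloor)$ and $\gamma=1/6$. Use the $2^{d_0}$ vectors whose first $d_0$ entries are $\pm d_0^{-1/2}$ and whose other entries vanish. Let $v_{\ell_0}$ have the signs of $z_1,\dots,z_{d_0}$. By the law of large numbers,
$$x^Tv_{\ell_0}=(1+o_P(1))\sqrt{d_0}\,E|z_1|,\qquad a\|x\|=(1+o_P(1))\kappa.$$
Since $\kappa\le C\sqrt{d_0}$, a small $\lambda$ works. Given $\ell_0$, the entries of $z$ are still independent with uniformly bounded densities, so the density bound holds.

Under (A3), given $\lambda<1$, choose $\nu,\tau\in(0,1/2)$ with $(1-2\nu)\sqrt{1-\tau^2}>\lambda$. Write $z=\sqrt{1-\tau^2}\,z'+\tau z''$ with $z'$ and $z''$ independent $N_d(0,I)$. If $V$ is uniform on the unit sphere of $\mathbb R^d$, then $V_1$ has density $c_d(1-s^2)^{(d-3)/2}$ with $c_d\ge\sqrt d/C$. Bernoulli's inequality gives $1-(1-\nu)^2a^2\ge(1-a^2)^{1-\nu}$. Integrating the density from $(1-2\nu)a$ to $(1-\nu)a$, and using $a\sqrt d\to\infty$, we obtain
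$$P(|V_1|\ge(1-2\nu)a)\ge c_d\,\nu a\,L^{-(1-\nu)}\ge L^{-(1-\nu)}.$$
Let $M=\lfloor L^{1-\nu/2}\rfloor$ and $\gamma=\nu/6$. For independent uniform $v_1,\dots,v_M$,
$$P\Big(\max_j|z'^Tv_j|<(1-2\nu)a\|z'\|\Big)\le\exp(-ML^{-(1-\nu)})\to0.$$
Fix values of the $v_j$ for which this bound holds, and let $\ell_0$ maximize $|z'^Tv_j|$. Now $z''^Tv_{\ell_0}$ is $N(0,1)$, while $\|z'\|/\|x\|\to1$ and $a\|x\|\to\infty$ in probability. Hence $P(|x^Tv_{\ell_0}|\ge\lambda a\|x\|)\to1$. Given $z'$, the variable $z^Tu_*$ is normal with standard deviation $\tau\|u_*\|$, so the density bound holds. QED

**Lemma 4.** *Assume (A1) and either (A2) or (A4), and take $\lambda$ from Lemma 3. Fix $t>0$ and $0<\epsilon<1$, and let $r=tr_n$. Uniformly in $c\in B(0,R_n)$,*
$$P\big(B(c,(1+\epsilon)r)\text{ contains no elemental fit}\big)\le\exp\{-[(1-\epsilon)\lambda t-o(1)]\,pL\}.$$

**Proof.** Label the cases independently, with each error independent of its pair $(x,\ell)$. Put $\theta=L^{-\gamma}$ and $Q=\lceil L^{2\gamma}\rceil$. For $1\le j\le M$ and integers $-Q\le k<Q$, define the disjoint classes
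$$A_{jk}=\Big\{\ell=j,\quad \frac{kr}{Q}\le\frac{y-x^Tc}{x^Tv_j}<\frac{(k+1)r}{Q}\Big\}.$$
A case in $A_{jk}$ has absolute residual at most $\eta=(r/Q)\log L$ at the point $c+(kr/Q)v_j$, and this point lies in $B(c,r)$. Note that $4\eta/\theta\le\epsilon r$.

Up to a null set, the union of the classes contains the event $\{\ell\ge1,\ |y-x^Tc|\le\lambda ar\|x\|\}$. On $\{\ell\ge1\}$ we have $\lambda ar\|x\|\le r\log L\to0$. By uniform continuity, (4) and Lemma 3(ii), the union has probability at least
$$2\lambda ar\,(g(c)-o(m))\ge(\lambda t-o(1))\,pL/n.\tag{8}$$

Discard a class $A$ if it is null or if $\sup_{\|u\|=1}P(|x^Tu|\le\theta\mid A)>(\epsilon/4)^4$. Integrating over the error gives
$$P(A_{jk},\ |x^Tu|\le\theta)\le\|f\|_\infty\,\eta\,P(\ell=j,\ |x^Tu|\le\theta).$$
By Lemma 3(iii), the discarded classes have total probability at most
$$(4/\epsilon)^4\,2Q\,\|f\|_\infty\,\eta\cdot o(1/\log L)=o(r)=o(pL/n).$$
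So the total probability $q$ of the retained classes is also at least $(\lambda t-o(1))pL/n$.

Let $N_A$ count the cases in class $A$. Given the class memberships, the cases are independent, and Lemma 2 applies to each retained class. The required probability is at most
$$E\prod_{A\text{ retained}}\epsilon^{N_A-4p}\le\epsilon^{-8pQM}\{1-(1-\epsilon)q\}^n.$$
Since $QM\le2L^{1-\gamma}=o(L)$, the result follows. QED

For the lower bound we need a slab width $h(x)$ such that hyperplanes outside the slab seldom reach a given point of the ball.

**Lemma 5.** *Assume (A1) and either (A2) or (A4). There are constants $\Lambda>0$ and $0<\zeta\le1$, and functions $h=h_n(x)\ge0$, such that*

(i) *$Eh^2\le C\kappa^2$;*

(ii) *$E[hf(x^Tc)]\le\Lambda a\,g(c)$ for all $c\in B(0,R_n)$;*

(iii) *$E[\|x\|;\ |x^Tu|>h]\le CmL^{-1-\zeta}$ whenever $\|u\|\le1$.*

*Under (A2) or (A3), $\Lambda$ can be any number greater than 1.*

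**Proof.** Under (A2), take $h=\|x\|$ and note that $a\to1$.

Under (A4), take $h=\|x\|$ if $p\le\log L$, and $h=C_0\sqrt{\log L}$ otherwise. Then (i) and (ii) follow from (4), (5) and $g\asymp m$. Property (iii) is trivial for the first choice. For the second, it follows from (6) and Cauchy–Schwarz when $C_0$ is large.

Under (A3), take $0<\zeta<\min(1,\Lambda-1)$ and $h=1+(1+\zeta)a\|z\|$. Since $ag(c)\asymp\kappa\to\infty$, (i) and (ii) hold. If $|x^Tu|>h$, then $|z^Tu_*|>(1+\zeta)a\|z\|$. The latter event is independent of $\|x\|$, and its probability is at most $P(|V_1|>(1+\zeta)a)$, with $V$ uniform on the sphere.

The variable $1-V_1^2$ has the Beta$((d-1)/2,1/2)$ law, which is stochastically larger than the Beta$((d-1)/2,1)$ law. By Bernoulli's inequality, the probability is therefore at most
$$\big(1-(1+\zeta)^2a^2\big)_+^{(d-1)/2}\le L^{-(1+\zeta)^2(d-1)/p}\le L^{-1-\zeta}.$$
This proves (iii). QED

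The next proof weights the possible centers so as to favor those with nearly empty slabs. The total weight is controlled by adding one case at a time, as in work on the perceptron (Talagrand 1999). It is then compared with a weighted first moment, as in the planting argument of Achlioptas and Coja-Oghlan (2008).

**Lemma 6.** *Under the assumptions of Lemma 5, if $t>0$ and $t\Lambda<1$, then $P(\rho_n\le tr_n)\to0$.*

**Proof.** Let $r=tr_n$, and choose $\epsilon>0$ with $t\Lambda\le1-2\epsilon$. Let $c_0$ minimize $g$ on $B(0,R_n)$. The ball with center $(1-1/L)c_0$ and radius $R_n/L$ lies in $B(0,R_n)$, and $g=g_n+o(m)$ on it. Take a maximal subset $\mathcal C$ of this ball whose points are at least $re^{\sqrt L}$ apart. By (5) and a comparison of volumes,
$$|\mathcal C|\ge\Big(\frac{R_n}{Lre^{\sqrt L}}\Big)^p=e^{(1-o(1))pL}.\tag{9}$$

For $c\in\mathcal C$, let $S_c=\{|y-x^Tc|\le rh(x)\}$ and $\pi_c=P(S_c)$. Since $rh\to0$ in probability, Lemma 5 and Cauchy–Schwarz give
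$$\pi_c\le2rE\big[h\{f(x^Tc)+\omega(rh)\}\big]\le(t\Lambda+o(1))\,pL/n.\tag{10}$$
If $c\ne c'$ and $u=(c-c')/\|c-c'\|$, then $S_c\cap S_{c'}$ forces $|x^Tu|\le2he^{-\sqrt L}$. By the small ball inequality, this event has probability at most
$$P(h>e^{\sqrt L/2})+Ce^{-\alpha\sqrt L/2}\le L^{-6}.$$
Integrating over the error and using Cauchy–Schwarz again,
$$P(S_c\cap S_{c'})\le Cr\kappa L^{-3}\le Cp/(nL^2).\tag{11}$$

Put $\delta=L^{-2}$, and define
$$w_c(x,y)=\frac{1-(1-\delta)1_{S_c}}{1-(1-\delta)\pi_c},\qquad W_{c,k}=\prod_{i\le k}w_c(x_i,y_i),\qquad Z_k=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}W_{c,k}.$$
Then $Ew_c=1$, $\delta\le w_c\le2$ and $Z_0=1$. By (10),
$$W_{c,k}\le(1-\pi_c)^{-n}\le e^{(1-\epsilon)pL}.$$

We first show that
$$P(Z_n<e^{-p})\to0.\tag{12}$$
Write $Z_k/Z_{k-1}=1+\Delta_k$, where
$$\Delta_k=\sum_{c\in\mathcal C}G_k(c)\{w_c(x_k,y_k)-1\},\qquad G_k(c)=\frac{W_{c,k-1}}{|\mathcal C|Z_{k-1}}.$$
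The $G_k(c)$ are probabilities that depend only on the first $k-1$ cases. Thus the $\Delta_k$ are martingale differences, and $\Delta_k\ge\delta-1$.

If $Z_{k-1}\ge e^{-p}$, then (9) gives $\max_cG_k(c)\le e^{-\epsilon pL/2}\le L^{-3}$. Also $\operatorname{Cov}(w_c,w_{c'})\le4P(S_c\cap S_{c'})$ for all $c$ and $c'$. Using (10) for $c=c'$ and (11) for $c\ne c'$, the conditional variance of $\Delta_k$ is then at most $Cp/(nL^2)$.

Let $T$ be the first $k$ with $Z_k<e^{-p}$, and let $T=n$ if there is none. It follows that
$$E\Big(\sum_{k\le T}\Delta_k\Big)^2=E\sum_{k\le T}\Delta_k^2\le Cp/L^2.$$
The function $\{s-\log(1+s)\}/s^2=\int_0^1v(1+sv)^{-1}dv$ is decreasing, so it is at most $4\log L$ for $s\ge\delta-1$. Therefore
$$\log Z_T\ge\sum_{k\le T}\Delta_k-4\log L\sum_{k\le T}\Delta_k^2.$$
The inequalities of Chebyshev and Markov now give
$$P(Z_n<e^{-p})\le P(\log Z_T<-p)\le\frac{C}{pL^2}+\frac{C\log L}{L^2},$$
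which proves (12).

Let $F_c$ be the event that $B(c,r)$ contains an elemental fit. Bound $1_{F_c}$ by the number of such fits. For a given $J$, the weights of the cases outside $J$ have mean one and drop out. The substitution $Y_J=X_Jb$, as in Koenker and Bassett (1978), gives
$$E[W_{c,n};F_c]\le\binom np\int_{B(c,r)}E\Big[|\det X_J|\prod_{i\in J}f(x_i^Tb)\,w_c(x_i,x_i^Tb)\Big]\,db.$$
With $u=(b-c)/r$, we have $w_c(x,x^Tb)\le2(\delta+1\{|x^Tu|>h\})$. By Hadamard's inequality $|\det X_J|\le\prod_{i\in J}\|x_i\|$ and Lemma 5(iii), the integrand is at most $(CmL^{-1-\zeta})^p$. The ball has volume at most $(Cr/\sqrt p)^p$, and $nr/p\le CL$. Hence
$$E[W_{c,n};F_c]\le\Big(\frac{en}p\cdot\frac{Cr}{\sqrt p}\cdot\frac{Cm}{L^{1+\zeta}}\Big)^p\le(CL^{-\zeta})^p.\tag{13}$$

If $\rho_n\le r$, then every $F_c$ occurs, and $Z_n=|\mathcal C|^{-1}\sum_cW_{c,n}1_{F_c}$. By (12), (13) and Markov's inequality,
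$$P(\rho_n\le r)\le P(Z_n<e^{-p})+e^p(CL^{-\zeta})^p\to0.$$
QED

**Proof of Theorem 1.** Let $t>1/\lambda$ and $r=tr_n$, and take $\epsilon$ so small that $(1-\epsilon)\lambda t>1$. By (5), the ball $B(0,R_n)$ has an $\epsilon r$-net with at most
$$\{1+2R_n/(\epsilon r)\}^p=e^{(1+o(1))pL}$$
points. Lemma 4 and a union bound give $P(\rho_n>(1+2\epsilon)tr_n)\to0$. Lemma 6 gives $P(\rho_n\le tr_n)\to0$ for every $t<1/\Lambda$. This proves the statement under (A4). Under (A2) or (A3), both $\lambda$ and $\Lambda$ can be taken arbitrarily close to 1. QED

We can now bound the cost of making an arbitrary estimator elemental. Let $L_0=\log(n/p)$ and
$$s_n=\frac{pL_0}{4nf(0)\,E\|x\|\,\sqrt{1-L_0^{-2/p}}}.$$
If $p=o(n)$, then $s_n=O(pL_0/n)=o(\sqrt{p/n})$.

**Corollary 7.** *Assume (A1) and $p=o(n)$. Let $\hat\beta$ be any estimator with $\|\hat\beta-\beta\|=O_P(\sqrt{p/n})$. Under (A2) or (A3),*
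$$\min_J\|b_J-\hat\beta\|\le(1+o_P(1))\,s_n,$$
*and for each $\epsilon>0$ there is an estimator $\tilde\beta$, also with error $O_P(\sqrt{p/n})$, such that*
$$\liminf_n P\Big(\min_J\|b_J-\tilde\beta\|\ge(1-\epsilon)s_n\Big)\ge1-\epsilon.$$
*Under (A4), $\min_J\|b_J-\hat\beta\|=O_P(s_n)$.*

**Proof.** Take $R_n=L_0\sqrt{p/n}$, which tends to 0. Then $P(\hat\beta\in B(\beta,R_n))\to1$ and $L\sim L_0/2$. Since $\log L\sim\log L_0$ and $1-e^{-s}$ is concave and increasing, $1-L^{-2/p}\sim1-L_0^{-2/p}$. Thus $r_n\sim s_n$, and Theorem 1 gives both upper bounds.

For the lower bound, take $R_n=C\sqrt{p/n}$ with $C$ so large that $\liminf_nP(\|\hat\beta-\beta\|\le R_n)\ge1-\epsilon$. Again $r_n\sim s_n$. Let $\tilde\beta$ be a point of $B(\hat\beta,2R_n)$ that is farthest from the set of elemental fits. This ball contains $B(\beta,R_n)$ whenever $\|\hat\beta-\beta\|\le R_n$, so Theorem 1 applies. QED

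Corollary 7 concerns the elemental fit nearest to $\hat\beta$. A search that minimizes a regression criterion need not select that fit.

In projection pursuit, trial directions are often taken orthogonal to subsets of the data. The last result shows how well these directions cover the sphere for centered normal data. It improves the bound given by the cell diameters of Bilyk and Lacey (2015) by a factor of order $\sqrt{\min\{p,\log\log(n/p)\}}$.

**Corollary 8.** *Take $n$ iid $N_{p+1}(0,I)$ vectors with $p=o(n)$. For each set of $p$ of them, form the line through the origin that is orthogonal to the set. Let $\phi_n$ be the largest angle between a line through the origin and the nearest of these lines. Then*
$$\phi_n=(1+o_P(1))\,\sqrt{\frac\pi2}\;\frac{pL_0}{n\,E\chi_p\,\sqrt{1-L_0^{-2/p}}},$$
*where $\chi_p$ is the length of an $N_p(0,I)$ vector.*

**Proof.** By passing to subsequences, assume that $p$ is fixed or tends to infinity. Write the vectors as $(x_i,y_i)$. They follow (1) with $\beta=0$ and $N(0,1)$ errors, and the line for $J$ is spanned by $(b_J,-1)$. Take $R_n=1/L_0$. Then $L\sim L_0$, and $r_n$ is asymptotic to the stated expression.

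Consider the map from $b$ to the line spanned by $(b,-1)$, with angle as the distance between lines. This map does not increase distances. On any ball $B(0,o(1))$ it changes them by a factor $1+o(1)$, and every line at angle $o(1)$ from the image of 0 comes from such a ball. Hence the lower bound follows from Theorem 1.

For the upper bound, apply Lemma 4 at $c=0$. By rotation invariance, its bound also holds for the probability that a given line is at angle more than $(1+\epsilon)tr_n$ from all of the elemental lines. The $p$-dimensional sphere has an $\epsilon tr_n$-net with at most $(C/r_n)^p=e^{(1+o(1))pL}$ points. The union bound used for Theorem 1 finishes the proof. QED
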